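\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\DAPI}{\mathrm{DAPI}}
\newcommand{\CAPI}{\mathrm{CAPI}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Losses of Distributed Integral Control in Uniform Power Networks\\ Under Noisy Measurements: A Short Proof by Energy Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed averaging proportional-integral (DAPI) control restores the frequency of a power network without a central coordinator, but it feeds local measurement noise into the grid. Flamme, Tegling and Sandberg gave the resulting resistive losses in closed form, together with those of centralized averaging PI (CAPI) control. Their theorem concerns linearized networks with identical generators and controllers, a uniform conductance-to-susceptance ratio, and communication gains proportional to the line susceptances. In this paper, we give a short, self-contained proof of the full theorem under the same assumptions. Whereas the existing derivation applies Routh's test and solves a Lyapunov equation for each mode, ours uses two scalar identities. An energy balance gives stability and a weighted sum of the two noise contributions, and one integration by parts gives their ratio. The energy balance remains valid for any connected, undirected communication graph. It shows that DAPI incurs smaller losses than CAPI whenever the algebraic connectivity of that graph exceeds the relative noise intensity.
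\end{abstract}

\section{Introduction}
As electric power generation is spread over a growing number of small units, it becomes attractive to regulate the grid frequency through local communication alone. The \emph{distributed averaging proportional-integral (DAPI)} controller~\cite{Simpson} does so by letting each unit integrate its own frequency error and average the result with its neighbors. Its natural benchmark is the \emph{centralized averaging PI (CAPI)} controller, in which one integrator serves the whole network.

One line of research compares such controllers through $\mathcal{H}_2$ norms. The resistive losses of the synchronization transient were cast in this form in~\cite{Bamieh} and evaluated for noiseless DAPI control in~\cite{Tegling16}, while frequency coherence was treated in~\cite{Andreasson}. Flamme, Tegling and Sandberg~\cite{Flamme} then added measurement noise. Their main theorem gives the exact losses under both controllers, for linearized networks with uniform parameters and communication gains proportional to the susceptances. A counterpart for toric lattices appeared in~\cite{Tegling18}.

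For the proof, \cite{Flamme} refers to the method of~\cite{Tegling16}. There, the network is split into third-order modes, stability is checked by Routh's criterion, and a Lyapunov equation in six unknowns is solved for each mode. The formulas in~\cite{Andreasson,Tegling18} also come from Lyapunov equations. The shortest alternative we know of is to insert the modal transfer functions into the general formula for a third-order $\mathcal{H}_2$ norm; see~\cite[Ch.~5]{Astrom} or~\cite[Lemma~2 and Remark~5]{Jiang}. That route still needs a stability test, and it moves the elimination into the proof of the formula, which in~\cite{Jiang} is again a system of six equations.

Here we show that the elimination can be avoided. Each mode carries one loss term due to power fluctuations and one due to measurement noise, and we determine only a \emph{weighted sum} and the \emph{ratio} of the two. The sum is the energy dissipated along a single free trajectory, so it equals the initial energy. The ratio takes one integration by parts. The energy argument also supplies stability and the CAPI formula. No characteristic polynomial is formed, no Gramian is solved for, and no table of integrals is used.

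The ingredients are familiar. The splitting into modes is that of~\cite{Bamieh,Tegling16}. The sum identity is an impulse response form of the equipartition of energy, which was formulated for linear systems by Brockett and Willems~\cite{Brockett}; see~\cite{Wang} for swing dynamics with a uniform disturbance-to-damping ratio. Energy functions are standard in the stability analysis of DAPI control, see e.g.~\cite{Weitenberg}, and evaluating quadratic integrals by multiplying a differential equation by derivatives of its solution is a classical device. Our contribution is the observation that two such identities yield the whole theorem, directly in its stated form.

Section~\ref{sec:setup} recalls the model, and Section~\ref{sec:main} states and proves the theorem. In Section~\ref{sec:scal}, which is not needed for that proof, we apply the energy balance to general communication graphs. Section~\ref{sec:concl} concludes.

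\section{Problem Setup}
\label{sec:setup}
We work with the linearized model and the performance metric of~\cite{Flamme}.

\subsection{Definitions}
The power network is a connected, undirected graph on $n\ge2$ nodes. Its Laplacians with the line susceptances and the line conductances as positive edge weights are $\mathcal{L}_B$ and $\mathcal{L}_G$. The eigenvalues of $\mathcal{L}_B$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The DAPI controllers communicate over a connected, undirected graph on the same nodes, with positive weights and Laplacian $\mathcal{L}_C$. The kernel of each Laplacian is spanned by the all-ones vector $\mathbf{1}$.

For real functions on $[0,\infty)$ we write $\langle u,v\rangle=\int_0^\infty uv\,dt$ and $\|u\|^2=\langle u,u\rangle$. Recall that each component of a solution to a homogeneous linear system with constant coefficients is an \emph{exponential polynomial}, that is, a finite linear combination of terms $t^me^{zt}$. If an exponential polynomial is square integrable, then all its exponents have $\operatorname{Re}z<0$, so it decays exponentially along with all its derivatives.\footnote{By Cauchy--Schwarz, its rational Laplace transform is $O((\operatorname{Re}s)^{-1/2})$ for $\operatorname{Re}s>0$, and thus has no pole with $\operatorname{Re}s\ge0$.}

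\subsection{Closed-loop system dynamics}
Let $\theta,\omega\in\mathbb{R}^n$ be the deviations in phase and frequency. The power fluctuations are $P=w_1$ and the measurement noise is $\eta=\varepsilon w_2$, where $\varepsilon>0$ and $(w_1,w_2)\in\mathbb{R}^{2n}$ is zero-mean white noise with identity intensity. Thus $\varepsilon^2$ is the relative noise intensity. With positive diagonal matrices $T,K,Q$ and integral states $\Omega\in\mathbb{R}^n$, the DAPI controlled network is
\begin{equation}
\begin{aligned}
\dot\theta&=\omega,\\
T\dot\omega&=-K\mathcal{L}_B\theta-\omega+\Omega+w_1,\\
Q\dot\Omega&=-\omega-\mathcal{L}_C\Omega+\varepsilon w_2 .
\end{aligned}
\tag{$\mathcal{S}^{\DAPI}$}
\end{equation}
Under CAPI control $\Omega$ is a scalar, and with $q>0$,
\begin{equation}
\begin{aligned}
\dot\theta&=\omega,\\
T\dot\omega&=-K\mathcal{L}_B\theta-\omega+\mathbf{1}\Omega+w_1,\\
q\dot\Omega&=-\tfrac1n\mathbf{1}^\top\omega+\varepsilon\mathbf{1}^\top w_2 .
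\end{aligned}
\tag{$\mathcal{S}^{\CAPI}$}
\end{equation}
The last CAPI equation will not be used, so the normalization of its noise term is immaterial.

\subsection{Performance metric}
The instantaneous resistive losses are modeled by $y^\top y$, where $y=\mathcal{L}_G^{1/2}\theta$. For a system $\mathcal{S}$ started at rest, the expected losses are the squared $\mathcal{H}_2$ norm
\[
\|\mathcal{S}\|_2^2=\lim_{t\to\infty}\mathbb{E}\{y^\top(t)y(t)\}.
\]
A subscript $P$ or $\eta$ on $\mathcal{S}$ indicates that only this input is active. As usual, the limiting variance of a signal driven by uncorrelated unit white noises is the sum of the squared $L^2$ norms of its impulse responses.

\section{The Partition of Losses Between the Noise Sources}
\label{sec:main}
This section contains the theorem and its complete proof. The assumptions are those of~\cite{Flamme}.

\begin{assumption}[Uniform lines]
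\label{as:lines}
$\mathcal{L}_G=\alpha\mathcal{L}_B$ for some $\alpha>0$.
\end{assumption}
\begin{assumption}[Identical units]
\label{as:units}
$T=\tau I$, $K=kI$ and $Q=qI$ for some $\tau,k,q>0$.
\end{assumption}
\begin{assumption}[Proportional communication gains]
\label{as:comm}
$\mathcal{L}_C=\gamma\mathcal{L}_B$ for some $\gamma>0$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 3.1]{Flamme}}]
\label{thm:main}
Let Assumptions~\ref{as:lines}--\ref{as:comm} hold, and set
\[
\varphi_i=\frac{kq^2\lambda_i+q\gamma\lambda_i+\tau(\gamma\lambda_i)^2}{q+\tau\gamma\lambda_i}.
\]
Then $\|\mathcal{S}^{\DAPI}\|_2^2=\|\mathcal{S}^{\DAPI}_P\|_2^2+\|\mathcal{S}^{\DAPI}_\eta\|_2^2$, where
\begin{align}
\|\mathcal{S}^{\DAPI}_P\|_2^2&=\frac{\alpha}{2k}\sum_{i=2}^n\frac{1}{1+\varphi_i^{-1}},\label{eq:P}\\
\|\mathcal{S}^{\DAPI}_\eta\|_2^2&=\varepsilon^2\frac{\alpha}{2k}\sum_{i=2}^n\frac{1}{\gamma\lambda_i}\cdot\frac{1}{1+\varphi_i}.\label{eq:eta}
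\end{align}
The CAPI losses do not depend on the measurement noise:
\begin{equation}
\|\mathcal{S}^{\CAPI}\|_2^2=\|\mathcal{S}^{\CAPI}_P\|_2^2=\frac{\alpha}{2k}(n-1).\label{eq:capi}
\end{equation}
\end{theorem}

\begin{proof}
Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\mathcal{L}_B$ for $\lambda_1,\dots,\lambda_n$, so that
\begin{equation}
y^\top y=\alpha\sum_{i=2}^n\lambda_i(v_i^\top\theta)^2.\label{eq:modes}
\end{equation}
Fix $i\ge2$, and put $a=k\lambda_i$, $c=\gamma\lambda_i$ and $M=\mathrm{diag}(1,\tau,q)$. Under DAPI control, $x=[v_i^\top\theta,\ v_i^\top\omega,\ v_i^\top\Omega]^\top$ obeys
\[
M\dot x=\underbrace{\begin{bmatrix}0&1&0\\-a&-1&1\\0&-1&-c\end{bmatrix}}_{N}x+\begin{bmatrix}0\\v_i^\top w_1\\\varepsilon v_i^\top w_2\end{bmatrix}.
\]
Let $r(t)=[f,\ g,\ h]$ be the first row of $e^{M^{-1}Nt}M^{-1}$. Then $g$ and $\varepsilon h$ are the impulse responses to $v_i^\top\theta$ from the uncorrelated unit white noises $v_i^\top w_1$ and $v_i^\top w_2$. Moreover, $r(0)=[1,\ 0,\ 0]$ and $\dot rM=rN$, that is,
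\begin{equation}
\dot f=-ag,\qquad \tau\dot g=f-g-h,\qquad q\dot h=g-ch.\label{eq:ode}
\end{equation}

(Part 1: The sum) By~\eqref{eq:ode}, the energy $E=\frac12(f^2/a+\tau g^2+qh^2)$ satisfies
\[
\dot E=-fg+g(f-g-h)+h(g-ch)=-g^2-ch^2 .
\]
Since $E\ge0$, the exponential polynomials $g$ and $h$ are square integrable. Hence they decay exponentially with their derivatives, and so does $f=\tau\dot g+g+h$. All of the initial energy is therefore dissipated:
\begin{equation}
\|g\|^2+c\|h\|^2=E(0)=\frac{1}{2a}.\label{eq:sum}
\end{equation}

(Part 2: The ratio) Both $h$ and $\dot h=(g-ch)/q$ vanish at $0$ and at $\infty$, so $\langle h,\dot h\rangle=\langle\dot h,\ddot h\rangle=0$. Integration by parts and~\eqref{eq:ode} give
\[
\langle\tau\dot g+g+h,\dot h\rangle=\langle f,\dot h\rangle=-\langle\dot f,h\rangle=a\langle g,h\rangle .
\]
With $g=q\dot h+ch$, this reads $(\tau c+q)\|\dot h\|^2=ac\|h\|^2$. Since also $\|g\|^2=q^2\|\dot h\|^2+c^2\|h\|^2$, we obtain
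\begin{equation}
\|g\|^2=\Big(\frac{aq^2}{q+\tau c}+c\Big)\,c\|h\|^2=\varphi_i\,c\|h\|^2 .\label{eq:ratio}
\end{equation}

By~\eqref{eq:sum} and~\eqref{eq:ratio}, the numbers $\|g\|^2$ and $c\|h\|^2$ divide $1/(2a)$ in the proportion $\varphi_i:1$, so
\begin{equation}
\|g\|^2=\frac{1}{2a(1+\varphi_i^{-1})},\qquad \|h\|^2=\frac{1}{2ac(1+\varphi_i)}.\label{eq:values}
\end{equation}
The limiting variance of $v_i^\top\theta$ is $\|g\|^2+\varepsilon^2\|h\|^2$, where the first term is due to $P$ and the second to $\eta$. Inserting this in~\eqref{eq:modes} proves the DAPI statements.

Under CAPI control, $v_i^\top\mathbf{1}=0$ removes $\Omega$, and with it $\eta$, from the equations for $v_i^\top\theta$ and $v_i^\top\omega$. Only the leading $2\times2$ blocks of $M$ and $N$ remain, and~\eqref{eq:ode} becomes $\dot f=-ag$, $\tau\dot g=f-g$. Part~1 with $h$ deleted gives $\|g\|^2=1/(2a)$, and~\eqref{eq:modes} yields~\eqref{eq:capi}.
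\end{proof}

\begin{rem}
The proof explains the shape of the formulas. Mode $i$ contributes $\alpha/(2k)$ times a weighted mean of $1$ and $\varepsilon^2/(\gamma\lambda_i)$, with weights in the proportion $\varphi_i:1$. These two numbers are the ratios of noise intensity to damping in the generator and in the controller, and may be viewed as the temperatures of two heat baths. At equal temperatures the weights are irrelevant. This is the equipartition of energy~\cite{Brockett}, and it is what~\eqref{eq:sum} expresses.
\end{rem}

\section{Scalability Under General Communication Graphs}
\label{sec:scal}
The conclusions of~\cite{Flamme} raise the case where the communication graph differs from the physical one. It was studied in~\cite{Tegling18} for toric lattices, on which the Fourier transform diagonalizes both layers. The energy balance needs no common eigenvectors, and so Part~1 of the proof carries over without Assumption~\ref{as:comm}.

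\begin{proposition}[Network energy balance]
\label{prop:general}
Let Assumptions~\ref{as:lines} and~\ref{as:units} hold, and let $0=\mu_1<\mu_2\le\dots\le\mu_n$ be the eigenvalues of $\mathcal{L}_C$. There is a $\mu\in[\mu_2,\mu_n]$, independent of $\varepsilon$, such that
\begin{equation}
\|\mathcal{S}^{\DAPI}_P\|_2^2+\frac{\mu}{\varepsilon^2}\|\mathcal{S}^{\DAPI}_\eta\|_2^2=\frac{\alpha}{2k}(n-1).\label{eq:general}
\end{equation}
Moreover, $\|\mathcal{S}^{\DAPI}\|_2^2<\|\mathcal{S}^{\CAPI}\|_2^2$ if and only if $\varepsilon^2<\mu$.
\end{proposition}

\begin{proof}
Let $A$ be the state matrix of $\mathcal{S}^{\DAPI}$, and write $[\mathcal{L}_G^{1/2},\ 0,\ 0]\,e^{At}=[F,\ \tau G,\ qH]$. The impulse responses from $w_1$ and $w_2$ to $y$ are $G$ and $\varepsilon H$. As in~\eqref{eq:ode},
\begin{gather*}
\dot F=-kG\mathcal{L}_B,\qquad \tau\dot G=F-G-H,\\
q\dot H=G-H\mathcal{L}_C,
\end{gather*}
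with $F(0)=\mathcal{L}_G^{1/2}$ and $G(0)=H(0)=0$. The vectors $F\mathbf{1}$, $G\mathbf{1}$, $H\mathbf{1}$ solve a homogeneous linear system with zero initial data, so they vanish. In particular, $G\mathcal{L}_B\mathcal{L}_B^\dagger=G$, where $\dagger$ denotes the pseudoinverse. The nonnegative energy
\[
E=\tfrac12\tr\big(k^{-1}F\mathcal{L}_B^\dagger F^\top+\tau GG^\top+qHH^\top\big)
\]
therefore satisfies
\[
\dot E=-\tr(GG^\top)-\tr(H\mathcal{L}_CH^\top),
\]
and $E(0)=\frac{1}{2k}\tr(\mathcal{L}_G\mathcal{L}_B^\dagger)=\frac{\alpha}{2k}(n-1)$. Since $H\mathbf{1}=0$,
\[
\mu_2\tr(HH^\top)\le\tr(H\mathcal{L}_CH^\top)\le\mu_n\tr(HH^\top).
\]
As in Part~1, $G$ and $H$ are square integrable and $E\to0$. The number $J=\int_0^\infty\tr(HH^\top)\,dt$ is positive, because $H\equiv0$ would force $G\equiv0$ and then $F\equiv0$. Integrating $\dot E$ gives~\eqref{eq:general} with $\mu=J^{-1}\int_0^\infty\tr(H\mathcal{L}_CH^\top)\,dt$. Finally, $\mathcal{S}^{\CAPI}$ does not involve $\mathcal{L}_C$, so~\eqref{eq:capi} applies, and $\|\mathcal{S}^{\DAPI}\|_2^2-\|\mathcal{S}^{\CAPI}\|_2^2=(\varepsilon^2-\mu)J$.
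\end{proof}

Thus DAPI has the smaller losses if $\mu_2>\varepsilon^2$, and the larger if $\mu_n<\varepsilon^2$. For $\mathcal{L}_C=\gamma\mathcal{L}_B$, the first condition is the tuning rule $\gamma>\varepsilon^2/\lambda_2$ of~\cite[Proposition~4.2]{Flamme}. Equation~\eqref{eq:general} also gives
\[
\frac1n\|\mathcal{S}^{\DAPI}\|_2^2\le\frac{\alpha}{2k}\max\Big\{1,\frac{\varepsilon^2}{\mu_2}\Big\}.
\]
For fixed $\alpha$, $k$ and $\varepsilon$, the per-node losses therefore stay bounded in a growing network if $\mu_2$ stays bounded away from zero, however sparse the physical graph may be.

\section{Conclusions}
\label{sec:concl}
We have derived the loss formulas of~\cite{Flamme}, under their original assumptions, from one energy balance and one integration by parts. The former accounts for stability, the prefactor $\alpha/(2k)$ and the CAPI losses, while the latter produces $\varphi_i$. For identical units and uniform lines, the energy balance alone compares the two controllers over any connected, undirected communication graph. In that generality we have only located the critical noise intensity $\mu$ between $\mu_2$ and $\mu_n$, and sharper estimates would be useful in the design of the communication layer.

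\appendix
\subsection{Correlated noise model}
A variant $\tilde{\mathcal{S}}^{\DAPI}$ considered in~\cite{Flamme} adds $\varepsilon w_2$ to the equation for $T\dot\omega$ as well. Under Assumptions~\ref{as:lines}--\ref{as:comm}, the modal impulse responses are then $g$ and $\varepsilon(g+h)$. By Part~2, $\langle g,h\rangle=c\|h\|^2$, so the limiting variance of $v_i^\top\theta$ is $(1+\varepsilon^2)\|g\|^2+\varepsilon^2(2c+1)\|h\|^2$. Now~\eqref{eq:modes} and~\eqref{eq:values} give
\[
\|\tilde{\mathcal{S}}^{\DAPI}\|_2^2=\frac{\alpha}{2k}\sum_{i=2}^n\left[\frac{1+\varepsilon^2}{1+\varphi_i^{-1}}+\Big(2+\frac{1}{\gamma\lambda_i}\Big)\frac{\varepsilon^2}{1+\varphi_i}\right],
\]
which is the formula stated in the appendix of~\cite{Flamme}.

\end{document}
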